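# Optimization Algorithm Synthesis over Distorted Links: Exact Exponents from Integral Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a smooth strongly convex function can be minimized if iterates and gradients travel over links with unknown memoryless distortions of fixed relative size. For linear time-invariant algorithms of arbitrary order, we determine the optimal time constant up to a constant factor. It is an explicit power of the condition number. For small distortions, the exponent is close to $1/2$ if both links are linear, close to $2/3$ if one link may be nonlinear, and equal to $1$ if both may be. Two arbitrarily weak nonlinearities thus rule out acceleration by every such algorithm.

If only the gradient link is nonlinear, acceleration is possible but cannot be certified with causal Zames–Falb multipliers. We also construct a periodically time-varying linear algorithm whose exponent tends to $1/2$ as the distortions become small, even if both links are nonlinear.

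## I. Introduction

A first-order method with constant coefficients is a linear time-invariant (LTI) system in feedback with a gradient. Its convergence rate $\rho$ can therefore be certified with integral quadratic constraints (IQCs) [1] and optimized by convex programming [2]. For the condition number $\kappa$, this optimization returns the triple momentum method [3], with time constant $1/(1-\rho)=\sqrt\kappa$.

Scherer, Ebenbauer and Holicki [4] apply this machinery to optimization over two channels, of which one carries the iterate and the other returns the gradient. Extensions to switched and more general networks are found in [5], [6]. In [4], the channels are known and act on all coordinates through scalar transfer functions. They commute with the algorithm, so only their product matters. An experiment in [4] also shows that an optimal design can fail if the assumed function class is slightly wrong.

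Here we ask what happens if the *channel model* is slightly wrong. Each link may apply a fixed unknown map close to the identity, such as crosstalk between coordinates or a nonlinear converter characteristic. How much acceleration is left, and does it matter which link is nonlinear? We answer this for LTI algorithms by matching upper and lower bounds. The lower bounds concern the true worst-case rate and do not assume any certificate.

A distorted gradient link produces a relative gradient error. The guarantees for such errors reviewed in [7] fall back to the order of gradient descent if the error level is fixed, and [7] derives lower bounds by potential theory. Our lower bound for linear links is of the familiar type caused by a corner of the spectrum, and we do not claim it as new. We know of no earlier sharp bounds for nonlinear links, and of no earlier result on their combined effect.

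Several ingredients are borrowed. Fractional integrators with a constant phase margin go back to Bode [8], and Yarotsky [9] uses them for stochastic quadratic problems. The duality between multipliers and periodic orbits is developed for one nonlinearity in [10], [11]. Analytic interpolation is applied to rate bounds in [12], and our periodic method nests the Catalyst idea [13]. The main new step is a gain–phase inequality that couples the Wiener–Hopf factors of three multipliers.

Sec. II contains the problem and the main result. A robust stability test is given in Sec. III and used for design in Sec. IV. The converse is the subject of Sec. V. Periodic algorithms follow in Sec. VI and conclusions in Sec. VII. The proofs are collected in the appendix.

We write $\mathbb T$ for the unit circle, $\|\cdot\|$ for the Euclidean or $\ell_2$-norm, and a bar for complex conjugation. Transfer functions are expressed in the delay variable $\zeta=1/{\rm z}$. Arguments, logarithms and powers take principal values. Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ depend only on the distortion levels $\delta_1,\delta_2$ and may change from line to line.

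## II. Algorithms over Distorted Links as Feedback Systems

### A. The Classes of Functions and Distortions

Let $0<m<L$ and $\kappa=L/m$. The class $\mathcal S_{m,L}$ consists of all $L$-smooth and $m$-strongly convex $f:\mathbb R^d\to\mathbb R$, and $z_*$ denotes the minimizer of $f$. With any pair $(z,w)$ we associate
$$p=z-w/L,\qquad q=w-mz .$$
We use the following facts from [4, Lemma 2] and [14, Theorem 4].

**Lemma 1.** (a) If $f\in\mathcal S_{m,L}$ and $\nabla f(0)=0$, there is a function $V\ge0$ with $V(0)=0$ such that $V(z)-V(z')\le q^\top(p-p')$ whenever $w=\nabla f(z)$ and $w'=\nabla f(z')$.

(b) If finitely many pairs $(z_i,w_i)$ and numbers $V_i$ satisfy $V_i-V_j\le q_i^\top(p_i-p_j)$ for all $i,j$, then some $f\in\mathcal S_{m,L}$ has $\nabla f(z_i)=w_i$ for all $i$.

**Definition 2.** A *distortion of level* $\delta\in(0,1)$ is a map $\psi:\mathbb R^d\to\mathbb R^d$ with $\psi(0)=0$ for which $\psi-{\rm id}$ is $\delta$-Lipschitz.

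Every distortion is bijective. We fix levels $\delta_1,\delta_2>0$ with $\delta_1^2+\delta_2^2<1$ and set
$$\theta_j=\arcsin\delta_j,\qquad \theta=\theta_1+\theta_2<\frac\pi2,\qquad b=1-\frac{2\theta}{\pi}\in(0,1).$$

### B. The Interconnection

As in [4], an LTI algorithm is a real system of arbitrary finite order,
$$x_{t+1}=(A_a\otimes I_d)x_t+(B_a\otimes I_d)y_t,\qquad u_t=(C_a\otimes I_d)x_t. \tag{1}$$
It reaches the gradient through two links:
$$z_t=\psi_1(u_t),\qquad w_t=\nabla f(z_t),\qquad y_t=\psi_2(w_t). \tag{2}$$
We write the input-output relation of (1) as $u=-Ky$, where
$$K(\zeta)=-\zeta C_a(I-\zeta A_a)^{-1}B_a=\mathsf n(\zeta)/\mathsf d(\zeta)$$
with coprime polynomials satisfying $\mathsf n(0)=0$ and $\mathsf d(0)=1$.

Let $J\subset\{1,2\}$ be the set of links that may be nonlinear. An *instance* consists of a dimension $d$, a function $f\in\mathcal S_{m,L}$, and distortions $\psi_j$ of level $\delta_j$ such that $\psi_j$ is linear for $j\notin J$.

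**Definition 3.** An algorithm *achieves the rate* $\rho\in(0,1)$ if $\sup_t\rho^{-t}\|z_t-z_*\|<\infty$ for every instance and every $x_0$. The infimum of the rates achieved by LTI algorithms is denoted by $\rho_J(\kappa)$.

### C. The Optimal Time Constant

**Theorem 4.** Let $\gamma=1+b\,(1-|J|/2)$. Then, for all $\kappa>1$,
$$c\,\kappa^{1/\gamma}\le\frac1{1-\rho_J(\kappa)}\le C\,\kappa^{1/\gamma}. \tag{3}$$

The exponent $1/\gamma$ takes the following values.

| nonlinear links | exponent | $\delta_1=\delta_2\to0$ | $\delta_1=\delta_2=0.1$ | $\delta_1=\delta_2=0.5$ |
|---|---|---|---|---|
| none | $\pi/(2\pi-2\theta)$ | $1/2$ | $0.534$ | $3/4$ |
| one | $2\pi/(3\pi-2\theta)$ | $2/3$ | $0.696$ | $6/7$ |
| both | $1$ | $1$ | $1$ | $1$ |

Linear crosstalk changes the ideal exponent $1/2$ continuously, whereas each nonlinear link causes a jump. The constants in (3) depend on the levels, so for weak distortions the jump is a statement about large $\kappa$.

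## III. Robust Stability Analysis with Dynamic IQCs

For $\rho\in(0,1]$, let $\mathcal Z_\rho$ be the set of all functions $\phi(\zeta)=\sum_{k\in\mathbb Z}\phi_k\zeta^k$ on $\mathbb T$ whose coefficients are real and satisfy
$$\phi_k\le0\ \text{ for }k\ne0,\qquad \sum_k\phi_k\rho^{k}\ge0,\qquad\sum_k\phi_k\rho^{-k}\ge0 .$$
These are Zames–Falb multipliers for the rate $\rho$; see [15], [16]. We have $\mathcal Z_\rho\subset\mathcal Z_1$ and ${\rm Re}\,\phi\ge0$. A multiplier is *causal* if $\phi_k=0$ for $k<0$, which is the case considered in [4].

The real-valued elements of $\mathcal Z_\rho$ serve as scalings for a nonlinear link, much like the diagonally dominant scalings in [17]. A linear link admits any nonnegative scaling. For $(u,z,w,y)\in\mathbb C^4$ we define
$$\ell_1=|z-u|^2-\delta_1^2|u|^2,\qquad \ell_2=|y-w|^2-\delta_2^2|w|^2,$$
$$\mathcal Q_\zeta=-2\,{\rm Re}\big(\phi(\zeta)\,p\,\bar q\big)+D_1(\zeta)\ell_1+D_2(\zeta)\ell_2 .$$

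**Definition 5.** Let $\phi\in\mathcal Z_\rho$, and let $D_1,D_2\ge0$ be continuous on $\mathbb T$ with $D_j\in\mathcal Z_\rho$ for $j\in J$. These form a *$\rho$-certificate* for $K$ if

1. $\mathsf d(1)=0$, and $\mathsf d+m\mathsf n$ has no zero with $|\zeta|\le1/\rho$;
2. for all $\zeta\in\mathbb T$, the form $\mathcal Q_\zeta$ is positive definite on the subspace $\mathsf d(\zeta/\rho)u+\mathsf n(\zeta/\rho)y=0$.

**Theorem 6.** If $K$ has a $\rho$-certificate with $\rho<1$, then a minimal realization of $K$ achieves the rate $\rho$. More precisely, $\|z_t-z_*\|\le M\rho^t\|x_0-x_*\|$, where $x_*$ is the equilibrium state and $M$ does not depend on the instance.

The proof in Appendix A uses the homotopy argument of [18].

## IV. Algorithm Synthesis with Fractional Integrators

Set $\sigma=1-\rho\zeta$. We look for an algorithm with $K(\zeta/\rho)$ roughly proportional to $\sigma^{-\gamma}$, and for a multiplier $\phi=\sigma^\alpha\bar\sigma^\beta$. The scalings that balance the terms of $\mathcal Q_\zeta$ are proportional to $|\phi/K|$ and $|\phi K|$. This suggests the requirements
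$$\alpha+\beta+\gamma=2\ \text{ if }1\in J,\qquad \alpha+\beta=\gamma\ \text{ if }2\in J,\qquad 0\le\gamma-\alpha+\beta\le b. \tag{4}$$
The first makes $D_1$ a multiple of $|\sigma|^2$, and the second makes $D_2$ constant. The third leaves the phase margin $\theta$ for the links. With $\gamma$ as in Theorem 4, we satisfy (4) by
$$(\alpha,\beta)=\begin{cases}(1-b/2,\ 0)&\text{if }J=\{1\},\\ (1,\ b/2)&\text{if }J=\{2\},\\ (1,\ 0)&\text{otherwise.}\end{cases}$$

The algorithm also needs a delay and an exact integrator, and neither may use up the phase margin. For a parameter $N\ge1$, let
$$E(x)=\frac{(1-x)(1+(N+1)x)}{1+Nx}=1-\frac{(N+1)x^2}{1+Nx}.$$
With a gain $a>0$ and $\sigma_*=1-\rho^2$, we take
$$K(\zeta/\rho)=\frac aL\,\sigma^{-\gamma}\,\frac{E(\sigma)}{E(\sigma_*/\sigma)},\qquad \rho=1-\Big(\frac{a^2}{\kappa}\Big)^{1/\gamma}. \tag{5}$$
Then $K(\zeta)=\frac{\zeta}{1-\zeta}\sum_{k\ge0}h_k\zeta^k$ with real coefficients $h_k$.

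**Theorem 7.** There are $N$, $a$ and $\kappa_0$, depending only on $\delta_1,\delta_2$, with the following property. For $\kappa\ge\kappa_0$ and all sufficiently large $l$, the algorithm
$$u_{t+1}=u_t-\sum_{k=0}^{l}h_k\,y_{t-k}$$
has a $\rho$-certificate with $\rho$ as in (5) and $\phi=\sigma^\alpha\bar\sigma^\beta$.

The proof is found in Appendix B. Theorems 6 and 7 give the upper bound in (3) for $\kappa\ge\kappa_0$. For smaller $\kappa$, we use the algorithm designed for $\mathcal S_{m,m\kappa_0}$.

## V. Limitations of Time-Invariant Algorithms

The lower bound in (3) is obtained in three steps. The first extracts what can be learned from scalar quadratics.

**Lemma 8.** If (1) achieves the rate $\rho$, then
$$H=\frac{1+LK}{1+mK} \tag{6}$$
is holomorphic for $|\zeta|<1/\rho$ and takes no value in $(-\infty,0]$ there. Moreover, $H(0)=1$, $H(1)=\kappa$ and $H(\rho)\ge\kappa/4$.

The second step shows that convergence alone forces multipliers to exist.

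**Lemma 9.** Suppose that $z_t\to z_*$ for every instance and every $x_0$. Then there are a nonzero $\phi\in\mathcal Z_1$ and real-valued $D_j\in\mathcal Z_1$, $j\in J$, such that
$$-2\,{\rm Re}\big(\phi(\zeta)\,p\,\bar q\big)+\sum_{j\in J}D_j(\zeta)\ell_j\ge0 \tag{7}$$
for all $\zeta\in\mathbb T$ and all $(u,z,w,y)\in\mathbb C^4$ with
$$\mathsf d(\zeta)u+\mathsf n(\zeta)y=0\qquad\text{and}\qquad \ell_j\le0\ \text{ for }j\notin J. \tag{8}$$

The third step shows that the balance behind (4) cannot be beaten, even if gains and phases vary irregularly with the frequency.

**Lemma 10.** Let $K=\mathsf n/\mathsf d$ be real rational. Suppose that $H$ in (6) has no pole and no value in $(-\infty,0]$ on the closed unit disc, that $H(0)=1$, and that $H(\rho)\ge\kappa/4$ for some $\rho\in(0,1)$. If multipliers as in Lemma 9 exist, then
$$\kappa\le C(1-\rho)^{-\gamma}.$$
If $2\in J$ and $\phi$ is causal, this holds with $\gamma$ replaced by $1$.

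These lemmas are proved in Appendices C–E. Together they complete the proof of Theorem 4. The last statement of Lemma 10 has a consequence for design methods.

**Corollary 11.** If $2\in J$ and $K$ has a $\rho$-certificate with $\rho<1$ and a causal $\phi$, then $1/(1-\rho)\ge c\kappa$.

The proof is in Appendix F. A single nonlinear link thus leads to the same exponent on either side of the gradient, but it calls for different multipliers. For $J=\{1\}$, a causal multiplier certifies the optimal exponent. For $J=\{2\}$, causal multipliers certify no acceleration at all, whatever the algorithm and the scalings.

## VI. Periodic Algorithms

For quadratics and ideal links, periodic coefficients do not improve the optimal rate [12]. With nonlinear links they improve the exponent.

**Theorem 12.** Let $J=\{1,2\}$ and $\delta=\max(\delta_1,\delta_2)\le1/6000$. For every $\kappa>1$, an algorithm (1) with periodically time-varying matrices achieves a rate $\rho$ with
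$$\frac1{1-\rho}\le C\,\kappa^{\frac12+C_0\frac{\log\log(1/\delta)}{\log(1/\delta)}},$$
where $C_0$ is an absolute constant.

The reason is that increments of the observable signal $u+\lambda y$ agree with those of $z+\lambda w$ up to the relative error $3\delta$, uniformly in $\lambda>0$. One can therefore pass from small to large $\lambda$ in stages of moderate condition number, and the distortion does not accumulate from stage to stage. The construction is given in Appendix G.

## VII. Conclusions

We have determined the optimal time constant of LTI algorithms over two distorted links, up to constant factors, for all levels with $\delta_1^2+\delta_2^2<1$. The exponent depends only on the sum of the two distortion angles and on the number of nonlinear links. In this problem, both causality of the multiplier and time invariance of the algorithm can cost a power of $\kappa$.

We have not determined the optimal exponent among all time-varying algorithms, for which Theorem 12 gives only an upper bound. Our lower bounds use instances of unbounded dimension, and we have not optimized the order $l$ in Theorem 7.

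## Appendix: Proofs

### A. Proof of Theorem 6

Since $\mathsf d(1)=0$ and the realization is minimal, there is an equilibrium $x_*$ with output $\psi_1^{-1}(z_*)$. After a shift, we may assume $x_*=0$ and $z_*=0$. Write $\tilde u_t=\rho^{-t}u_t$, and likewise for the other signals, all extended by zero to $t<0$. The loop reads
$$\tilde u+T(\tilde y-m\tilde u)=r,\qquad T(\zeta)=\frac{\mathsf n}{\mathsf d+m\mathsf n}(\zeta/\rho), \tag{9}$$
where $r$ is the weighted free response of $A_a+mB_aC_a$. By condition 1, $T$ is stable and strictly causal, and $\|r\|\le M_1\|x_0\|$.

*Step 1: The IQCs.* Suppose $\tilde u\in\ell_2$. Then $\tilde z,\tilde w,\tilde y\in\ell_2$ as well. Set
$$c_k=\sum_t\tilde q_t^\top\tilde p_{t-k},\qquad v=\sum_t\rho^{-2t}V(z_t).$$
Lemma 1(a) with $z'=0$ gives $0\le v\le c_0$. Applying it to $(z_t,z_{t-k})$ and summing with the weights $\rho^{-2t}$ gives $c_k\le\rho^k(c_0-v)+\rho^{-k}v$. Hence
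$$\sum_k\phi_kc_k\ge(c_0-v)\sum_k\phi_k\rho^k+v\sum_k\phi_k\rho^{-k}\ge0 .$$

A real-valued element of $\mathcal Z_\rho$ is a uniformly convergent nonnegative combination of $1$ and the functions $|1-\rho^{-k}\zeta^k|^2$, $k\ge1$. The filter $1-\rho^{-k}\zeta^k$ maps $\tilde u$ to $\rho^{-t}(u_t-u_{t-k})$. Evaluate $\ell_j$ at the Fourier transforms of the weighted signals and sum over the coordinates. For $j\in J$, the Lipschitz property and Parseval's identity then show $\int_{\mathbb T}D_j\ell_j\le0$. For $j\notin J$, we have $\ell_j\le0$ almost everywhere. Therefore $\int_{\mathbb T}\mathcal Q_\zeta\le0$.

By condition 2 and compactness, there are $M_2,\varepsilon>0$ with
$$\mathcal Q_\zeta+M_2|u+T(\zeta)(y-mu)|^2\ge\varepsilon|u|^2\quad\text{on }\mathbb T\times\mathbb C^4 .$$
Thus every $\ell_2$-solution of (9), for any $r\in\ell_2$, satisfies $\|\tilde u\|\le M_3\|r\|$, with $M_3$ independent of the instance.

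*Step 2: Homotopy.* For $\tau\in[0,1]$, consider the instance $(1-\tau)\frac m2\|\cdot\|^2+\tau f$ and $(1-\tau){\rm id}+\tau\psi_j$. Its map $\Psi_\tau:u\mapsto y$ satisfies
$$\|\Psi_\tau(u)-\Psi_{\tau'}(u)\|\le M_4|\tau-\tau'|\|u\|.$$
For $\tau=0$, (9) gives $\tilde u=r$. Suppose that the $\tau$-loop maps $\ell_2$ into $\ell_2$. By Step 1 and causality, its gain is at most $M_3$ on every finite horizon. By the small gain argument, the $\tau'$-loop maps $\ell_2$ into $\ell_2$ whenever $M_3M_4\|T\|_\infty|\tau-\tau'|<1$. Finitely many steps lead to $\tau=1$, and then $\|\tilde z\|\le2M_3M_1\|x_0\|$. ∎

### B. Proof of Theorem 7

Set $t_j=\cot\theta_j$. Since $\theta<\pi/2$, we have $t_1t_2>1$, and we fix $N$ with $(1+1/N)^4<t_1t_2$. Below we choose $\eta_0$, then $a$, and finally $\kappa_0$. We take $\kappa_0$ so large that $1/\rho\le1+1/N$. Note that $1\le\gamma<2$.

*Step 1: The multipliers.* On $\mathbb T$ we have $\phi=(1-\rho\zeta)^\alpha(1-\rho/\zeta)^\beta$. For $0<\nu\le1$, recall that $(1-x)^\nu=1-\sum_{k\ge1}g_kx^k$ with $g_1\ge g_2\ge\dots\ge0$ and $\sum g_k=1$. Hence the Laurent series of $\phi$ converges absolutely for $\rho\le|\zeta|\le1/\rho$, and it is nonnegative at $\zeta=\rho^{\pm1}$.

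If $\beta=0$, its coefficients clearly have the required signs. If $\alpha=1$ and $\nu=\beta>0$, then $\phi_1=-\rho$, $\phi_k=0$ for $k\ge2$, and $\phi_{-k}=-\rho^k(g_k-\rho^2g_{k+1})\le0$ for $k\ge1$. Thus $\phi\in\mathcal Z_\rho$. The case $\alpha=\beta=1$ shows $|\sigma|^2\in\mathcal Z_\rho$.

With $\Gamma=a|\sigma|^{-\gamma}/L$, define
$$D_1=\frac{|\phi|}{\Gamma\sin\theta_1\cos\theta_2},\qquad D_2=\frac{|\phi|\,\Gamma\cos\theta_1}{\sin\theta_2}.$$
By (4), $D_j\in\mathcal Z_\rho$ for $j\in J$.

*Step 2: Estimates on $\mathbb T$.* Let $\omega=\arg\sigma$, $\eta=\cos\omega$ and $\Lambda=E(\sigma)/E(\sigma_*/\sigma)$. We have $|1-\sigma|=|1-\sigma_*/\sigma|=\rho$, and therefore
$$2\eta=|\sigma|+\sigma_*/|\sigma|,\qquad \eta\ge\sqrt{1-\rho}. \tag{10}$$
For ${\rm Re}\,x\ge0$,
$$|1-x|\le|E(x)|\le(1+1/N)|1-x|,\qquad |E(x)-1|\le(N+1)|x|^2 .$$
This gives
$$|\Lambda|^{\pm2}\le(1+1/N)^4<t_1t_2,\qquad|\Lambda-1|\le8(N+1)\eta^2 . \tag{11}$$
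The choice of $\rho$ in (5) yields
$$m\Gamma=\frac1a\Big(\frac{1-\rho}{|\sigma|}\Big)^\gamma,\qquad\frac1{L\Gamma}=\frac{|\sigma|^\gamma}{a}. \tag{12}$$

*Step 3: Positivity.* We parametrize the subspace $u=-K(\zeta/\rho)y$ by $v=(v_1,v_0,v_2)\in\mathbb C^3$ through
$$u=\Gamma^{1/2}\Lambda v_0,\qquad z=\Gamma^{1/2}\cos\theta_1\,v_1,\qquad y=-\frac{e^{i\gamma\omega}v_0}{\Gamma^{1/2}},\qquad w=-\frac{e^{i\gamma\omega}v_2}{\Gamma^{1/2}\cos\theta_2}.$$
We have $-p\bar q=m|z|^2+|w|^2/L-z\bar w-\kappa^{-1}w\bar z$. Since $0\le\alpha-\beta\le1$, we also have ${\rm Re}\,\phi\ge\eta|\phi|$. Substitution gives
$$\frac{\cos\theta_2}{|\phi|\cos\theta_1}\,\mathcal Q_\zeta\ \ge\ \mathcal B_\Lambda(v)+c\,\eta\Big(m\Gamma|v_1|^2+\frac{|v_2|^2}{L\Gamma}\Big)-\frac{\|v\|^2}{\kappa}, \tag{13}$$
where $\chi=(\gamma-\alpha+\beta)\omega$ and
$$\mathcal B_\Lambda(v)=\mathcal L_1(v_1,\Lambda v_0)+\mathcal L_2(v_2,v_0)+2\,{\rm Re}(e^{-i\chi}v_1\bar v_2),$$
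$$\mathcal L_j(x,x')=t_j(|x|^2+|x'|^2)-2\,{\rm Re}(x\bar x')/\delta_j .$$

For $\Lambda=1$, the matrix of this form is
$$\begin{pmatrix}t_1&-1/\delta_1&e^{i\chi}\\-1/\delta_1&t_1+t_2&-1/\delta_2\\e^{-i\chi}&-1/\delta_2&t_2\end{pmatrix}.$$
Since $\delta_j^{-2}=1+t_j^2$ and $t_1+t_2=\sin\theta/(\delta_1\delta_2)$, its leading principal minors are
$$t_1,\qquad t_1t_2-1,\qquad\frac{2(\cos\chi-\sin\theta)}{\delta_1\delta_2}.$$
By (4) and the concavity of the cosine,
$$\cos\chi-\sin\theta\ge\cos(b|\omega|)-\cos(b\pi/2)\ge c\,(\pi/2-|\omega|)\ge c\,\eta .$$
The entries of the matrix are bounded, so $\mathcal B_1(v)\ge c\eta\|v\|^2$. By (11), there is a constant $\eta_0\in(0,1)$ such that $\mathcal B_\Lambda(v)\ge c\eta\|v\|^2$ whenever $\eta\le\eta_0$.

Now let $\eta>\eta_0$. By (10), either $|\sigma|\ge\eta_0$ or $(1-\rho)/|\sigma|\ge\eta_0/2$. By (12), the second term in (13) is then at least $c\,a^{-1}|v_2|^2$ or $c\,a^{-1}|v_1|^2$, respectively. The restrictions of $\mathcal B_\Lambda$ to $v_2=0$ and to $v_1=0$ have positive diagonal entries. Their determinants are $t_1t_2-|\Lambda|^2$ and $t_1t_2|\Lambda|^2-1$. By (11), both restrictions are uniformly positive definite. A Schur complement argument shows that, for small $a$, the first two terms in (13) sum to at least $c\|v\|^2$.

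In both cases, the right side of (13) is at least $(c\eta-1/\kappa)\|v\|^2$. By (10), $\eta\ge(a^2/\kappa)^{1/(2\gamma)}$. The form is therefore positive definite once $\kappa$ is large.

*Step 4: Nominal stability.* The functions
$$F=E(\sigma_*/\sigma)\big(1+mK(\zeta/\rho)\big)=E(\sigma_*/\sigma)+\frac a\kappa\sigma^{-\gamma}E(\sigma),\qquad F_0=1+\frac a\kappa\sigma^{-\gamma}$$
are holomorphic near the closed unit disc. Since $|\arg\sigma^{-\gamma}|\le\pi-\theta$, the function $F_0$ has no zero in this disc, and $|F_0|\ge\sin(\theta/2)(1+m\Gamma)$ on $\mathbb T$. On $\mathbb T$ we also have $1-\rho\le|\sigma|\le2$, so (12) gives
$$|F-F_0|\le(N+1)\big(\sigma_*^2/|\sigma|^2+m\Gamma|\sigma|^2\big)\le4(N+1)\,a\,(1+m\Gamma).$$
For small $a$, Rouché's theorem shows that $F$ has no zero in the closed disc. The only zero of $E(\sigma_*/\sigma)$ in this disc is a simple one at $\zeta=\rho$. Hence $(\zeta-\rho)(1+mK(\zeta/\rho))$ has no zero there.

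*Step 5: Truncation.* The series $\sum h_k\zeta^k$ converges uniformly for $|\zeta|\le1/\rho$ and does not vanish at $\zeta=1$. The conclusions of Steps 3 and 4 persist under small uniform perturbations of this series. They give conditions 2 and 1 of Definition 5 for all large $l$. ∎

### C. Proof of Lemma 8

Take $d=1$, $\psi_1=\psi_2={\rm id}$, $f(z)=\lambda z^2/2$ with $\lambda\in[m,L]$, and $x_0=B_a$. Then $\sum_tz_t\zeta^{t+1}=-\mathsf n/(\mathsf d+\lambda\mathsf n)$. By coprimeness, $\mathsf d+\lambda\mathsf n$ has no zero with $|\zeta|<1/\rho$.

Thus $H=(\mathsf d+L\mathsf n)/(\mathsf d+m\mathsf n)$ is holomorphic there. A value $H=-s\le0$ would produce a zero for $\lambda=(L+sm)/(1+s)$, which is impossible.

For $f(z)=m(z-1)^2/2$ and $x_0=0$, the signal $z$ is the step response of $m\mathsf n/(\mathsf d+m\mathsf n)$. Since $z_t\to1$, we obtain $\mathsf d(1)=0$ and $H(1)=\kappa$. Clearly $H(0)=1$.

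Finally, $\sqrt{H(\zeta/\rho)}$ has positive real part in the unit disc. The pseudo-hyperbolic distance between $\rho^2$ and $\rho$ is $\rho/(1+\rho+\rho^2)\le1/3$. Harnack's inequality gives $\sqrt{H(\rho)}\ge\frac12\sqrt{H(1)}$. ∎

### D. Proof of Lemma 9

Fix a period $N$. Let $k$ range over the nonzero integers in $(-N/2,N/2]$ and the symbol $\infty$, with the convention $\zeta^\infty=0$. Consider the finite list of forms
$$2\,{\rm Re}\big((1-\zeta^k)p\bar q\big),\qquad-|1-\zeta^k|^2\ell_j\quad(j\in J). \tag{14}$$

*Step 1: Periodic orbits.* Take $N$-th roots of unity $\zeta_1,\dots,\zeta_n$ and nonzero vectors $v_i\in\mathbb C^4$ that satisfy (8) at $\zeta_i$. We claim that the sums of the forms (14) over the pairs $(\zeta_i,v_i)$ cannot all be nonnegative.

Suppose they are. Define $N$-periodic signals in $\mathbb C^n\cong\mathbb R^{2n}$ by letting the $i$-th components of $(u_t,z_t,w_t,y_t)$ be $v_i\zeta_i^{-t}$. We construct an instance that generates them.

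- The first sums say that $q_t^\top(p_t-p_s)\ge0$ and $q_t^\top p_t\ge0$ for all $s,t$. Apply Lemma 1(b) to the pairs $(z_t,w_t)$ and $(0,0)$, with all $V_i=0$. This yields $f\in\mathcal S_{m,L}$ with $\nabla f(z_t)=w_t$ and $z_*=0$.
- If $1\in J$, the sums for $\ell_1$ say that $u_t\mapsto z_t-u_t$, $0\mapsto0$ is a well-defined $\delta_1$-Lipschitz map. By Kirszbraun's theorem, it extends to $\mathbb R^{2n}$ with the same constant. Hence $z_t=\psi_1(u_t)$ for a distortion $\psi_1$.
- If $1\notin J$, then (8) provides a complex diagonal matrix $\psi_1$ with $\|\psi_1-I\|\le\delta_1$ and $z_t=\psi_1u_t$.

The second link is treated in the same way. By (8), the signals $(u,y)$ solve the difference equation $\mathsf du+\mathsf ny=0$. Since $\mathsf d$ and $\mathsf n$ are coprime, they form a trajectory of (1) for a suitable $x_0$.

A periodic $z$ that converges to $0$ vanishes. By (2), so do $u$, $w$ and $y$. This contradicts $v_i\ne0$ and proves the claim.

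*Step 2: Separation.* Evaluate the list (14) at all $\zeta$ with $\zeta^N=1$ and all unit vectors satisfying (8). By Step 1, the convex hull of this compact set misses the nonnegative orthant. A separating functional provides nonnegative weights for which the weighted sum of the forms is negative throughout the set.

We thus obtain trigonometric polynomials $\phi^N,D_j^N\in\mathcal Z_1$ of degree at most $N/2$, with $D_j^N$ real-valued, for which (8) implies (7) at all $N$-th roots of unity. We scale them so that their zeroth coefficients sum to one. They are then bounded by $2$ on $\mathbb T$.

*Step 3: The limit.* Along a subsequence of $N\to\infty$, all Fourier coefficients converge. By Fatou's lemma, the limits define $\phi,D_j\in\mathcal Z_1$, and their zeroth coefficients still sum to one. For continuous $g$,
$$\frac1N\sum_{\zeta^N=1}g(\zeta)\phi^N(\zeta)\to\int_{\mathbb T}g\,\phi\,\frac{|d\zeta|}{2\pi},$$
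because this holds for monomials and the $\phi^N$ are uniformly bounded. The same is true for $D_j^N$.

The set (8) is the union of the subspaces obtained by imposing $z=\mu_1u$ if $1\notin J$ and $y=\mu_2w$ if $2\notin J$, with $|\mu_j-1|\le\delta_j$. For fixed $\mu_j$, these subspaces depend continuously on $\zeta$. The left side of (7) has a nonnegative integral along each continuous section. Localizing the section gives (7) pointwise.

Suppose $\phi=0$. Then the choice $z=u=-\mathsf n(\zeta)$, $w=y=\mathsf d(\zeta)$ in (7) forces $D_j(\zeta)=0$ for all $j\in J$ wherever $\mathsf n\mathsf d\ne0$. Convergence implies $\mathsf n\not\equiv0$, so all $D_j$ vanish. This contradicts the normalization. ∎

### E. Proof of Lemma 10

We may assume that $\kappa$ is large. A nonzero element of $\mathcal Z_1$ has only finitely many zeros on $\mathbb T$, and we disregard these points.

*Preparation.* By the Wiener–Hopf factorization for random walks [19, Sec. XVIII.3], every nonzero $\phi\in\mathcal Z_1$ can be written on $\mathbb T$ as a positive multiple of $\phi_+\overline{\phi_-}$, where
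$$\phi_\pm(\zeta)=1-\sum_{k\ge1}\pi_k^\pm\zeta^k,\qquad\pi^\pm_k\ge0,\qquad\sum_k\pi_k^\pm\le1. \tag{15}$$
If $\phi$ is real-valued, then $\phi_+=\phi_-$. If $\phi$ is causal, then $\phi_-=1$.

For $\tau\ge0$, let $r=\tanh(\tau/2)$ and let $P_\tau$ be the harmonic measure on $\mathbb T$ at $r$. Suppose that $g$ is holomorphic in the unit disc, is real on $(-1,1)$, and has bounded imaginary part. Then $g$ belongs to the Hardy space of exponent two, and
$$\int({\rm Re}\,g-g(r))^2\,dP_\tau=\int({\rm Im}\,g)^2\,dP_\tau, \tag{16}$$
$$\frac{d}{d\tau}g(r)=\int{\rm Im}\,g\cdot{\rm Im}\frac{\zeta-r}{1-r\zeta}\,dP_\tau . \tag{17}$$
For $r=0$, both identities follow from the Taylor series of $g$. The general case follows by a Möbius transformation. The kernel in (17) is bounded by $1$, and its modulus has the integral $2/\pi$.

For the factors (15), set $a_\pm(\tau)=-\log\phi_\pm(r)$. These functions are nondecreasing. Since $|\arg\phi_\pm|\le\pi/2$, (17) gives
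$$0\le a_\pm'\le1. \tag{18}$$

*Step 1: Phase conditions.* On $\mathbb T$, define $s=1/|H|+|H|/\kappa$. We have
$$LK=H\,\frac{1-1/H}{1-H/\kappa}.$$
At points with $s\le s_0$, for a small constant $s_0$, this shows
$$LK=H(1+O(s)),\qquad m|K|+\frac1{L|K|}+\frac1\kappa=O(s). \tag{19}$$

The choice $z=u=-\mathsf n$, $w=y=\mathsf d$ in (7) gives ${\rm Re}(\phi H)\ge0$ on $\mathbb T$. Since $|\arg\phi|\le\pi/2$ and $|\arg H|<\pi$, it follows that
$$|\arg\phi+\arg H|\le\pi/2 .$$

Next let $\mu_j=\cos\theta_j\,e^{\pm i\theta_j}$, with the same sign for both links, so that $|\mu_j-1|=\delta_j$. At a point with $s\le s_0$, take $w=1$, $y=\mu_2$, $u=-Ky$ and $z=\mu_1u$. Then $\ell_1=\ell_2=0$, and (7) and (19) give
$${\rm Re}\big(\phi He^{\pm i\theta}(1+O(s))\big)\ge0 .$$
Combining the last two displays, we obtain on all of $\mathbb T$
$$|\arg\phi+\arg H|\le\frac\pi2\,b+C\min(1,s). \tag{20}$$

*Step 2: Gain conditions.* At a point with $s\le s_0$, take $y=|K|^{-1/2}$ and $u=-Ky$. If $|z|=|u|$ and $|w|=|y|$, then $p\bar q=z\bar w+O(s)$ by (19), and $|z\bar w|=1$. For $j\in J$, put
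$$d_1=\frac{D_1|K|}{|\phi|},\qquad d_2=\frac{D_2}{|K||\phi|}.$$
The choice $z=u$, $w=y$ in (7) gives $\sum_{j\in J}\delta_j^2d_j\le2+O(s)$.

If $1\in J$, keep $w=y$ and rotate $z$ so that $\phi z\bar w=|\phi|$. Then (7) gives $4d_1\ge2-O(s)$. If $2\in J$, keep $z=u$ and rotate $w$ in the same manner, which gives $4d_2\ge2-O(s)$. After decreasing $s_0$, we have on $\{s\le s_0\}$
$$\Big|\log\frac{D_1|H|}{L|\phi|}\Big|\le C\ \text{ if }1\in J,\qquad\Big|\log\frac{LD_2}{|H||\phi|}\Big|\le C\ \text{ if }2\in J. \tag{21}$$

*Step 3: Passage to the real axis.* Let
$$h(\tau)=\log H(r),\qquad\varepsilon(\tau)=e^{-h(\tau)/4}+e^{(h(\tau)-\log\kappa)/4}.$$
We have $\min(1,s)\le|H|^{-1/4}+(|H|/\kappa)^{1/4}$ and $|H|^{\pm1/4}\le\sqrt2\,{\rm Re}\,H^{\pm1/4}$. Therefore
$$\int\min(1,s)\,dP_\tau\le\sqrt2\,\varepsilon(\tau). \tag{22}$$
Hence there is a constant $M\ge\log4$ such that $M\le h(\tau)\le\log\kappa-M$ implies $P_\tau(s\le s_0)\ge1/2$.

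Set $\tau_*=\log\frac{1+\rho}{1-\rho}$. Then $h(0)=0$ and $h(\tau_*)\ge\log\kappa-M$. So there is a compact interval $I\subset[0,\tau_*]$ on which $h$ starts at $M$, ends at $\log\kappa-M$, and stays between these values. For $\tau_1\le\tau_2$ in $I$, let $\Delta$ denote the increment from $\tau_1$ to $\tau_2$.

The imaginary part of $\log H+\log\phi_+-\log\phi_-$ on $\mathbb T$ equals $\arg H+\arg\phi$. Indeed, $|\arg\phi_+-\arg\phi_-|\le\pi$ and $|\arg\phi|\le\pi/2$, so these two angles cannot differ by $2\pi$. From (17), (20) and (22) we obtain
$$\Delta h\le\Delta a_+-\Delta a_-+b\,\Delta\tau+C\int_{\tau_1}^{\tau_2}\varepsilon\,d\tau. \tag{23}$$

Let $j\in J$. Since $\{s\le s_0\}$ has positive measure, (21) shows $D_j\ne0$. So $D_j$ is a positive multiple of $|D_{j,+}|^2$, with a factor $D_{j,+}$ as in (15). The function $e_j(\tau)=-\log D_{j,+}(r)$ satisfies $0\le e_j'\le1$.

For a suitable real number $c_j$, the $j$-th logarithm in (21) is the real part of
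$$g_j=c_j+2\log D_{j,+}-(-1)^j\log H-\log\phi_+-\log\phi_- .$$
We have $|{\rm Im}\,g_j|\le3\pi$. For $\tau\in I$, we also have $|{\rm Re}\,g_j|\le C$ on a set of $P_\tau$-measure at least $1/2$. By (16), $|g_j(r)|\le C$ for all $\tau\in I$. Taking increments eliminates $c_j$ and gives
$$\Delta h+\Delta a_++\Delta a_-\le2\Delta\tau+C\qquad\text{if }1\in J, \tag{24}$$
$$\Delta h\le\Delta a_++\Delta a_-+C\qquad\text{if }2\in J. \tag{25}$$

*Step 4: Combination.* We use (18) together with

- (23), if $J=\emptyset$;
- the average of (23) and (24), if $J=\{1\}$;
- the average of (23) and (25), if $J=\{2\}$;
- the average of (24) and (25), if $J=\{1,2\}$.

In each case this yields
$$\Delta h-\gamma\,\Delta\tau\le C+C\int_{\tau_1}^{\tau_2}\varepsilon\,d\tau. \tag{26}$$
If $2\in J$ and $\phi$ is causal, then $a_-=0$, and (25) and (18) give (26) with $\gamma=1$.

Finally, choose $\tau_1\le\tau_2$ in $I$ to maximize the left side of (26). On $[\tau_1,\tau_2]$, the function $h(\tau)-\gamma\tau$ is then smallest at $\tau_1$ and largest at $\tau_2$. Since $\gamma\ge1$, we have on this interval
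$$h(\tau)\ge\tau-\tau_1,\qquad\log\kappa-h(\tau)\ge\tau_2-\tau .$$
The integral in (26) is therefore at most $8$. Comparing the maximizer with the endpoints of $I$, we find $\log\kappa-2M-\gamma\tau_*\le C$. Since $e^{\tau_*}\le2/(1-\rho)$, the claim follows. ∎

### F. Proof of Corollary 11

We apply Lemma 10 to $K(\zeta/\rho)$, for which (6) becomes $H_\rho(\zeta)=H(\zeta/\rho)$. By condition 1 of Definition 5, $H_\rho$ has no pole in the closed unit disc, $H_\rho(0)=1$ and $H_\rho(\rho)=\kappa$.

By Theorem 6 and Lemma 8, $H_\rho$ omits $(-\infty,0]$ in the open disc. On $\mathbb T$, condition 2 with $z=u$ and $w=y$ gives ${\rm Re}(\phi H_\rho)>0$. Hence $\phi\ne0$, and $H_\rho$ omits $(-\infty,0]$ on $\mathbb T$ as well. Condition 2 also implies (7) under (8), because the omitted terms $D_j\ell_j$ are nonpositive. Since $\mathcal Z_\rho\subset\mathcal Z_1$, Lemma 10 applies and gives $\kappa\le C/(1-\rho)$. ∎

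### G. Proof of Theorem 12

Set $Q=(1500\delta)^{-1/2}\ge2$ and $\lambda_j=Q^j/(4L)$ for $j\ge0$. With $z,w,y$ generated from $u$ by (2), define
$$R_j(u)=u+\lambda_jy,\qquad S_j(u)=z+\lambda_jw .$$
The algorithm can compute $R_j(u)$ from one query. Let $\Delta$ denote the difference between the values at two points. Monotonicity of $\nabla f$ gives $\max(\|\Delta z\|,\lambda_j\|\Delta w\|)\le\|\Delta S_j\|$. Therefore
$$\|\Delta R_j-\Delta S_j\|\le\frac{\delta}{1-\delta}\|\Delta z\|+\delta\lambda_j\|\Delta w\|\le3\delta\|\Delta S_j\|. \tag{27}$$

A *$j$-solver* receives a queried point $u^0$ and a target $\hat u$. It makes $T_j$ queries, and the last one, $u^+$, satisfies
$$\|R_j(u^+)-\hat u\|\le\tfrac12\|R_j(u^0)-\hat u\|.$$
All queries are to be fixed linear combinations of $u^0$, $\hat u$ and the responses. Since $R_0-{\rm id}$ is $\frac12$-Lipschitz, $u^+=u^0+\hat u-R_0(u^0)$ defines a $0$-solver with $T_0=1$. We now build a $(j+1)$-solver from a $j$-solver.

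*Step 1: An auxiliary function.* Put
$$X(u)=R_j(u)-R_j(u^0),\qquad\xi(u)=S_j(u)-S_j(u^0),\qquad Y(u)=R_{j+1}(u)-\hat u,$$
and $r=\|Y(u^0)\|$. The Moreau envelope $f_j$ of $f$ with parameter $\lambda_j$ is convex and $\lambda_j^{-1}$-smooth, and $\nabla f_j(S_j(u))=w$. So $\frac12\|\cdot\|^2+(\lambda_{j+1}-\lambda_j)f_j$ belongs to $\mathcal S_{1,Q}$, and its gradient maps $S_j(u)$ to $S_{j+1}(u)$.

After a shift and the addition of a linear term, we obtain $\Phi\in\mathcal S_{1,Q}$ with
$$\nabla\Phi(\xi(u))=Y(u^0)+S_{j+1}(u)-S_{j+1}(u^0).$$
In particular, $\|\nabla\Phi(0)\|=r$. Using (27) for $j$ and $j+1$, we get
$$\|Y(u)-\nabla\Phi(X(u))\|\le6\delta Q\|\xi(u)\|\le12\delta Q\|X(u)\|.$$

Given $x\in\mathbb R^d$, start at $u^0$ and run the $j$-solver $l=\lceil\log_2(1/\delta)\rceil$ times in succession with the target $R_j(u^0)+x$. The resulting point $u$ satisfies $\|X(u)-x\|\le\delta\|x\|$. Hence $G(x):=Y(u)$ obeys
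$$\|G(x)-\nabla\Phi(x)\|\le25\delta Q\|x\|=\varepsilon\|x\|,\qquad\varepsilon=\frac1{60Q}. \tag{28}$$

*Step 2: Acceleration.* Let $\nu=Q^{-1/2}$ and $s_0=v_0=0$, and run Nesterov's method
$$x_i=\frac{s_i+\nu v_i}{1+\nu},\qquad s_{i+1}=x_i-\frac{G(x_i)}{Q},\qquad v_{i+1}=(1-\nu)v_i+\nu\big(x_i-G(x_i)\big).$$
Let $\xi_*$ be the minimizer of $\Phi$ and
$$W_i^2=2\big(\Phi(s_i)-\Phi(\xi_*)\big)+\|v_i-\xi_*\|^2 .$$
Strong convexity gives $\|\xi_*\|\le r$, $W_0\le2r$ and $\|x_i-\xi_*\|\le W_i$.

A step with the exact gradient satisfies $W_{i+1}^2\le(1-\nu)W_i^2$ from any state [20, Ch. 4]. Moreover, $\sqrt{2(\Phi-\Phi(\xi_*))}$ is $\sqrt Q$-Lipschitz. By (28), the inexact step therefore satisfies
$$W_{i+1}\le(1-\nu/2)W_i+2\nu\varepsilon\|x_i\|.$$
By induction, $W_i\le2r$ and $\|x_i\|\le3r$, and hence $W_i\le2re^{-i\nu/2}+12\varepsilon r$. For $n=\lceil2\sqrt Q\log(8Q)\rceil$, we conclude
$$\|G(x_n)\|\le QW_n+3\varepsilon r\le\big(2Qe^{-n\nu/2}+15Q\varepsilon\big)r\le r/2 .$$
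Since $G(x_n)$ is the value of $Y$ at the last query, this is a $(j+1)$-solver. Its cost is
$$T_{j+1}=(n+1)\,l\,T_j\le C_1\sqrt Q\,(\log Q)^2\,T_j$$
with an absolute constant $C_1$.

*Step 3: The outer loop.* Let $j=\lceil\log(48\kappa)/\log Q\rceil$, so that $m\lambda_j\ge12$. One period consists of two successive runs of the $j$-solver, starting at $u^0$ and both with the target $u^0$. The result satisfies
$$\|u^+-u^0+\lambda_jy^+\|\le\lambda_j\|y^0\|/4 .$$
Strong convexity gives $\|u^+-u^0\|\le2\|y^+-y^0\|/m$. Hence
$$\|y^+\|\le\tfrac14\|y^0\|+\tfrac16\big(\|y^+\|+\|y^0\|\big),$$
which means $\|y^+\|\le\frac12\|y^0\|$.

The norms $\|y\|$ and $\|z-z_*\|$ are equivalent. Within a period, each query differs from $u^0$ by a fixed linear combination of $y^0$ and the earlier responses. Since $u\mapsto y$ is Lipschitz, all queries stay within a fixed multiple of $\|y^0\|$ from $u^0$.

Storing $u^0$ and the responses of the current period gives a realization (1) with period $2T_j$, and it achieves the rate $\rho=2^{-1/(2T_j)}$. Finally,
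$$T_j\le\big(C_1\sqrt Q\,(\log Q)^2\big)^j\le C\,\kappa^{\frac12+\frac{\log(C_1(\log Q)^2)}{\log Q}},$$
and $\log Q$ is within absolute constant factors of $\log(1/\delta)$. This proves the stated bound. ∎
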